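# Optimal unimodal phase detector characteristics and the conservative lock-in range for PLL with lead-lag filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order PLL with lead-lag filter is studied with the phase detector characteristic as the unknown. Among unimodal characteristics with given bounds on slope and amplitude, one trapezoid is shown to maximize the pull-in, lock-in and conservative lock-in ranges simultaneously. In particular, no unimodal characteristic with slope at most $2/\pi$ in absolute value improves on the triangular one. For unimodal characteristics of amplitude at most one and unrestricted slope, the supremum of the conservative lock-in frequency is found exactly. It is at most twice the triangular value. When the product of the gain and the filter time constant is sufficiently large, the best possible factor is $\sqrt{8/\pi}$.

## I. Introduction

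The synchronization properties of a phase-locked loop (PLL) are described by its hold-in, pull-in and lock-in ranges [1], which were defined rigorously in [2]. Their study in the phase plane goes back to F. Tricomi [3]. Piecewise-linear phase detector (PD) characteristics allow exact integration, and this was used both for the pull-in range [4], [5] and for the lock-in range [6]–[8]. Blagov, Kuznetsov, Lobachev, Yuldashev and Yuldashev [9] computed the conservative lock-in range for the lead-lag filter and the triangular characteristic.

Each of these works fixes a characteristic or a one-parameter family. Two comparisons between characteristics are closest to the present paper. First, the high-gain approximation of the pull-in range grows with the mean square of the characteristic [1], [10], which favours rectangular shapes. Second, it is noted in [8] that for type 2 loops the piecewise-linear lock-in formula gives a lower estimate for the sinusoidal PD. We know of no exact optimization of these ranges over a class of characteristics.

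In this article we determine how far the range of [9] can be enlarged by choosing another unimodal characteristic. Without a steeper slope it cannot be enlarged at all (Theorem 2). With the same amplitude and arbitrary slope it has an explicit supremum (Theorem 3), which exceeds the triangular value by a bounded factor (Theorem 4).

A pointwise comparison does not settle the question, because a stronger detector accelerates the trajectory on one half-period before braking it on the other. We rearrange the characteristic instead. The tools are the adjoint equation and needle variations of optimal control [11]. The role of the triangular wave resembles its role in Kolmogorov's inequality for derivatives [12].

## II. Mathematical model and hold-in range

Let the filter be $F(s)=\frac{1+\tau_2s}{1+Ts}$, where $T=\tau_1+\tau_2$, $\tau_1>0$, $\tau_2\ge0$. With VCO gain $K>0$, frequency error $\omega_e^{\rm free}$, filter state $x$ and phase error $\theta$, the model of [9] is

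$$
\dot x=\frac{\tau_1v(\theta)-x}{T},\qquad \dot\theta=\omega_e^{\rm free}-\frac KT\bigl(x+\tau_2v(\theta)\bigr).\tag{1}
$$

**Definition 1.** A Lipschitz $2\pi$-periodic characteristic $v$ with $\min v<0<\max v$ is *unimodal* if its period consists of a nondecreasing (*rising*) arc and a nonincreasing (*falling*) arc, and each value in $(\min v,\max v)$ is taken once on each arc.

No symmetry is assumed. For $k_\pm>0$ and $0<M\le\infty$, let $\mathcal V=\mathcal V(k_+,k_-,M)$ be the class of unimodal $v$ with $-k_-\le v'\le k_+$ and $|v|\le M$. It contains the odd characteristic given by

$$
v_*(\theta)=\min\{k_+\theta,\ M,\ k_-(\pi-\theta)\},\qquad 0\le\theta\le\pi.\tag{2}
$$

For $k_\pm=2/\pi$ and $M=\infty$ this is the triangular characteristic $v_\triangle$ of [9]. The piecewise-linear characteristics of [8] also have the form (2).

Put
$$
u=\frac x{\tau_1},\quad \gamma=\frac{\omega_e^{\rm free}}K,\quad a=\frac{\tau_2}T,\quad b=1-a,\quad \varepsilon=\frac1{KT},
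$$
and $p=\gamma-u$, $q=\gamma-v(\theta)$. In the time $Kt$, system (1) becomes

$$
\dot p=\varepsilon(q-p),\qquad \dot\theta=y:=bp+aq.\tag{3}
$$

Equivalently, $\dot u=\varepsilon(v-u)$, so $u$ always moves towards $v$ and stays bounded. The function

$$
H=\frac b2p^2-\varepsilon\int_0^\theta q\,d\theta,\qquad \dot H=-\varepsilon(bp^2+aq^2),\tag{4}
$$

decreases strictly along nonstationary trajectories.

For $\min v<\gamma<\max v$ there are two equilibria per period. By (4), the one on the rising arc is asymptotically stable. The other is unstable, and we call it the *saddle*. By LaSalle's principle, every trajectory with bounded $\theta$ tends to an equilibrium.

**Definition 2** [2]. The *hold-in range* $[0,\omega_h)$ is the maximal interval of $|\omega_e^{\rm free}|$ on which an asymptotically stable equilibrium exists and depends continuously on $\omega_e^{\rm free}$.

Thus $\omega_h(v)=K\min\{\max v,-\min v\}$.

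## III. Global stability analysis

**Definition 3** [2]. The *pull-in range* $[0,\omega_p)$ is the maximal such subinterval of the hold-in range on which all trajectories tend to equilibria.

### A. Turning points

**Lemma 1.** If $y(t_1)=0$ on a nonstationary trajectory, then $q(t_1)\neq0$, and $\theta(t)-\theta(t_1)$ has the sign of $q(t_1)$ for all $t>t_1$.

*Proof.* A point with $y=q=0$ is an equilibrium, so $q(t_1)\ne0$. Also $\dot y(t_1)=\varepsilon q(t_1)$. Let $q(t_1)<0$, so that $\theta$ initially decreases. At a first return $t_2$ to $\theta(t_1)$ we would have $y(t_2)\ge0$. Then $p(t_2)\ge p(t_1)=-aq(t_1)/b\ge0$ and $H(t_2)\ge H(t_1)$, which is impossible. The other case is symmetric. ∎

Hence motion to the right can reverse only where $v>\gamma$, and the phase never returns to the turning point. A trajectory with $\theta$ unbounded above therefore has $y>0$ for all large $t$. While $y>0$,

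$$
\frac{dy}{d\theta}=\frac{\varepsilon(\gamma-v)}y-\varepsilon-av'.\tag{5}
$$

### B. Comparison of characteristics

Let $\sigma$ be the phase of a saddle. We consider three kinds of initial states, with phase $\theta_0\in[\sigma-2\pi,\sigma)$:

- (S) $u=v(\theta_0)=\gamma_0<\gamma$, with $\theta_0$ on the rising arc;
- (U) the same, with $\theta_0$ on the falling arc;
- (R) $\theta_0=\sigma-2\pi$ and $p=p_0>0$.

The first two describe a frequency step $\gamma_0\to\gamma$ from a stable and from an unstable equilibrium. The third describes a full revolution. A trajectory *passes* if it reaches $\sigma$ with $y>0$ throughout. Its *exit value* is then $P=p(\sigma)>0$.

**Theorem 1.** Let $v\in\mathcal V$ and $\int_0^{2\pi}v\,d\theta\le0$. Then $\max v\le\max v_*$. Moreover, fix data of kind (S), (U) or (R) with $|\gamma|,|\gamma_0|<\omega_h(v)/K$. If the trajectory for $v_*$ passes, then the trajectory for $v$ passes, and $P(v)\ge P(v_*)$.

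*Proof.* Appendix A deforms $v$ into $v_*$ in such a way that $P$ does not increase. ∎

Replacing $v(\theta)$ by $-v(-\theta)$ preserves $\mathcal V$ and all the ranges. So we may always assume $\int v\le0$ when comparing ranges.

**Corollary 1.** For every $v\in\mathcal V$, $\omega_h(v)\le\omega_h(v_*)$ and $\omega_p(v)\le\omega_p(v_*)$.

*Proof.* The first inequality follows from $\max v\le\max v_*$. If the second fails, then for some $|\gamma|<\omega_p(v)/K$ the system with $v_*$ has an unbounded trajectory. Since $v_*$ is odd, we may assume it is unbounded above, changing the sign of $\gamma$ if necessary. It then makes infinitely many consecutive passages of kind (R).

Increasing $p_0$ preserves passing and increases $P$, because solutions of a scalar equation are ordered. By Theorem 1 and induction, the system with $v$ also has a trajectory with infinitely many passages. This contradicts $|\gamma|<\omega_p(v)/K$. ∎

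## IV. Conservative lock-in range

**Definition 4** [2], [9]. The *lock-in range* $[0,\omega_l)$ is the maximal subinterval of the pull-in range with the following property. After any step of $\omega_e^{\rm free}$ within $(-\omega_l,\omega_l)$, a loop resting at a stable equilibrium slips no cycle, that is, $\sup_{t>0}|\theta(t)-\theta(0)|<2\pi$. The *conservative lock-in range* $[0,\omega_l^c)$ is defined in the same way with all equilibria allowed.

For $0<g<\omega_h/K$, we call the trajectories (S) and (U) with $\gamma_0=-g$, $\gamma=g$ the *stable test* and the *saddle test*. By Lemma 1, a passing test keeps moving to the right beyond $\sigma$ and reaches $\theta_0+2\pi$. Hence it slips a cycle. For $v_*$ the converse holds in the following form.

**Lemma 2.** Let $v=v_*$. If the stable test does not pass, then $\omega_l\ge\min\{Kg,\omega_p\}$. If the saddle test does not pass, then $\omega_l^c\ge Kg$.

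This reduction underlies the computation in [9]. Appendix B proves it, including smaller steps, backward slips and inclusion in the pull-in range.

**Theorem 2.** For all $K,\tau_1>0$, $\tau_2\ge0$ and every $v\in\mathcal V(k_+,k_-,M)$,

$$
\omega_p(v)\le\omega_p(v_*),\qquad \omega_l(v)\le\omega_l(v_*),\qquad \omega_l^c(v)\le\omega_l^c(v_*).
$$

In particular, $v_\triangle$ maximizes all three frequencies among unimodal characteristics with $|v'|\le2/\pi$.

*Proof.* The first inequality is Corollary 1. Assume $\int v\le0$ and let $Kg<\omega_l(v)$. The stable test for $v$ does not pass, so by Theorem 1 neither does the one for $v_*$. Since $Kg<\omega_p(v)\le\omega_p(v_*)$, Lemma 2 gives $Kg\le\omega_l(v_*)$. The saddle test gives the last inequality in the same way. ∎

We now remove the slope restriction and keep the amplitude of $v_\triangle$. Put
$$
\bar\omega=\sup\{\omega_l^c(v):\ v\text{ is unimodal},\ |v|\le1\}.
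$$

**Theorem 3.** If $K\tau_1\le\pi/2$, then $\bar\omega=K$. Otherwise $\bar\omega=K\Gamma$, where $(\Gamma,w)$ is the unique solution of

$$
\begin{cases}
(1+\Gamma)\ln\dfrac{1-\Gamma}{w}-b(1-\Gamma-w)=\dfrac{\pi}{KT},\\[3mm]
b(2-w)-(1-\Gamma)\Bigl(1+\ln\dfrac{b(2-w)}{1-\Gamma}\Bigr)=\dfrac{\pi}{KT}
\end{cases}\tag{6}
$$

with $\Gamma>0$ and $0<w<1-\Gamma<b(2-w)$. Here $b=\tau_1/T$.

*Proof.* Appendix C integrates the system for the relay limit of the trapezoids (2). ∎

**Theorem 4.**

(i) For all $K,\tau_1>0$ and $\tau_2\ge0$, we have $\bar\omega\le2\,\omega_l^c(v_\triangle)$.

(ii) There is an absolute constant $C$ such that $KT\ge C$ implies
$$
\bar\omega\le\sqrt{8/\pi}\ \omega_l^c(v_\triangle).
$$

(iii) The factor $\sqrt{8/\pi}\approx1.596$ in (ii) cannot be decreased, whatever $C$ is chosen.

*Proof.* Appendix D compares the energy balances of the triangular and relay characteristics. ∎

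## V. Numerical example

For $\tau_1=0.0633$, $\tau_2=0.0225$, $K=250$, the value reported in [9] is $\omega_l^c(v_\triangle)\approx73.732$. By Theorem 2, no unimodal characteristic with $|v'|\le2/\pi$ does better. System (6) gives $\Gamma\approx0.415$ and $w\approx0.506$, so $\bar\omega\approx104$. Thus arbitrarily steep unimodal detectors of the same amplitude gain at most about 41%.

## VI. Conclusions

The conservative lock-in range of the triangular detector is the largest possible among unimodal detectors with the same slope bound. If only the amplitude is kept, the greatest possible improvement factor lies between $\sqrt{8/\pi}$ and $2$. Over loops with sufficiently large $KT$ it equals $\sqrt{8/\pi}$. The constant $C$ is obtained by compactness and is not explicit. We have not proved that the factor $\sqrt{8/\pi}$ holds for all $KT$.

## Appendix A: Proof of Theorem 1

### A. Deformation of the characteristic

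A *cap* and a *cup* of width $\ell$ based at level $c$ are the following functions of $\xi\in[0,\ell]$:
$$
\min\{c+k_+\xi,\ M,\ c+k_-(\ell-\xi)\},\qquad \max\{c-k_-\xi,\ -M,\ c-k_+(\ell-\xi)\}.
$$
Widening either one by $d\ell$ inserts a piece of length $d\ell$ at its extremum. The values on this piece are within $O(d\ell)$ of the extreme value.

*First stage.* Let $\rho=1-|v'|/k_+$ on the rising arc and $\rho=1-|v'|/k_-$ on the falling arc, so $0\le\rho\le1$. For $s\in[0,1]$, replace the length element $d\theta$ by $(1-s\rho)\,d\theta$. The slope bounds are preserved, and at $s=1$ they are attained everywhere.

At the two junctions of the arcs, insert a cap of width $\ell_+(s)$ based at $\max v$ and a cup of width $\ell_-(s)$ based at $\min v$. Let $h_\pm$ be their extreme values. Define the widths by $\ell_\pm(0)=0$ and

$$
\frac{d\ell_+}{ds}+\frac{d\ell_-}{ds}=\int_0^{2\pi}\rho\,d\theta,\qquad h_+\frac{d\ell_+}{ds}+h_-\frac{d\ell_-}{ds}=\int_0^{2\pi}\rho v\,d\theta.\tag{7}
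$$

Since $h_-\le v\le h_+$, both widths are nondecreasing. Equations (7) preserve the period and the mean. Intermediate characteristics may have horizontal pieces at the levels $\min v$ and $\max v$, which does not affect the argument.

*Second stage.* At $s=1$ the characteristic consists of a cap of width $L$ and a cup of width $2\pi-L$, both based at level $0$. Its mean is nonpositive, so $L\le\pi$. Increasing $L$ to $\pi$ produces a translate of $v_*$.

The maximum does not decrease in either stage, so $\max v\le\max v_*$. The levels $\gamma$ and $\gamma_0$ are crossed once on each arc throughout.

### B. Sensitivity of the exit value

In this subsection $v$ denotes any characteristic of the deformation whose trajectory passes, and $h_\pm$ are its extreme values. Primes denote $d/d\theta$. We have $p>0$ along the trajectory: where $q\ge0$ this follows from $\dot p\ge-\varepsilon p$, and where $q\le0$ from $y>0$. Write

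$$
p'=-G(p,v),\qquad G=\frac{\varepsilon(p-q)}y,\qquad G_p=\frac{\varepsilon q}{y^2},\qquad G_v=\frac{\varepsilon p}{y^2}.
$$

On $[\theta_0,\sigma]$ put
$$
\Lambda(\theta)=\exp\Bigl(-\int_\theta^\sigma G_p\,d\theta\Bigr),\qquad \Psi=\Lambda G,
$$
and put $\Psi=0$ on $[\sigma-2\pi,\theta_0)$. By the variational equation, $\Lambda$ is the derivative of $P$ with respect to $p(\theta)$. Hence inserting length $d\ell$ at $\theta$ changes $P$ by $-\Psi(\theta)\,d\ell+o(d\ell)$.

*The rising arc.* Differentiation gives $\Psi'=\mu v'$, where $\mu=\varepsilon\Lambda p/y^2>0$, and

$$
(\ln\mu)'=\frac{\varepsilon(bp^2+aq^2)}{py^2}+\frac{2av'}y.\tag{8}
$$

So $\mu$ increases on the rising arc. On this arc, therefore, $\Psi=R(v)$ with a *convex nondecreasing* function $R$ on $[h_-,h_+]$. This includes case (S), where $\Psi(\theta_0)=0$ and $R=0$ on $[h_-,\gamma_0]$.

*The falling arc.* For a fixed level $c$, put $q_c=\gamma-c$ and $y_c=bp+aq_c$. Wherever $y_c>0$,

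$$
\bigl(\Lambda\,G(p,c)\bigr)'=\frac{\varepsilon^2\Lambda}{y^2y_c^2}\,(c-v)\,(bp^2+aqq_c).\tag{9}
$$

Take a point of $[\theta_0,\sigma]$ on the falling arc, with $v=c$. Integrate (9) between it and a point of level $c$ on the rising arc.

- If $c\le\gamma$, the falling point comes first, and $v\le c$ in between. There $qq_c\ge0$ and $y_c>0$, so (9) is nonnegative.
- If $c>\gamma$, the falling point comes last, and $v\ge c$ in between. There $qq_c\ge0$ and $y_c\ge y>0$, so (9) is nonpositive.

In both cases $\Psi\le R(c)$ at the falling point. (The endpoint $\sigma$ is covered by continuity.)

The same inequality holds before $\theta_0$, where $\Psi=0$. In case (S), $R\ge0$ everywhere. In case (U), these points have $v\ge\gamma_0$, and $R(\gamma_0)\ge\Psi(\theta_0)=0$.

Let $\bar R$ be the affine function with $\bar R(h_\pm)=R(h_\pm)$. By convexity,

$$
\Psi(\theta)\le R(v(\theta))\le\bar R(v(\theta))\quad\text{on the whole period.}\tag{10}
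$$

### C. Monotonicity and continuation

In the original phase variable, the equation on the compressed parts is $p'=-(1-s\rho)G(p,v)$, which is smooth in $(p,s)$. The transition maps of the cap and the cup are $C^1$ in $(p,\ell)$, by their description in subsection A. So passing is an open condition along the deformation, and $P$ is $C^1$ in each stage. In the first stage, (7) and (10) give

$$
\frac{dP}{ds}=\int\rho\Psi\,d\theta-R(h_+)\frac{d\ell_+}{ds}-R(h_-)\frac{d\ell_-}{ds}=\int\rho\,\bigl(\Psi-\bar R(v)\bigr)\,d\theta\le0,
$$

where $\Psi$ is evaluated at the image of $\theta$. In the second stage, $dP/dL=R(h_-)-R(h_+)\le0$.

Now run the deformation backwards from $v_*$. As long as the trajectory passes, $P\ge P_*:=P(v_*)$. It remains to show that passing persists at a limit value of the parameter.

Fix a level slightly below $\gamma$, at which $0<q<P_*$. By Lemma 1, the trajectory always reaches this level on the rising arc with $y>0$. From there on $q<P_*$, so $P\ge P_*$ forces $p\ge P_*$ on this final part.

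Put $\delta=bP_*/2$. At a point of the final part where $y<\delta$, we have $q<-\delta$, and (5) gives $y'\le-\varepsilon\delta/y+k_-$. So if $y$ fell below $\min\{\delta,\varepsilon\delta/k_-\}$, it would keep decreasing up to $\sigma$. This contradicts $y(\sigma)=bP\ge2\delta$. Thus $y$ has a uniform positive lower bound there, and the limit trajectory passes. ∎

## Appendix B: Proof of Lemma 2

Let the test start at $\alpha\in(-\pi,0)$. As it does not pass, it has speed $Y(\theta)>0$ on an interval $[\alpha,\beta)$, where
$$
Y(\alpha)=2g,\qquad Y(\beta-)=0,\qquad v(\beta)\ge g,\qquad 0<\beta<\pi.
$$
The right-hand side of (5) increases with $\gamma$. Scalar comparison and Lemma 1 therefore give the following statement.

(∗) *If $|\gamma|\le g$ and a trajectory moves to the right from a phase $\theta\in[\alpha,\beta)$ with $y\le Y(\theta)$, then its phase never exceeds $\beta$.*

Since $v$ is odd, the mirror statement holds for motion to the left. For the same reason it suffices to consider steps with $-g\le\gamma_0<\gamma\le g$.

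*Forward motion.* For a stable start, take $\theta_0\in[\alpha,\beta)$. On $[\alpha,\theta_0]$ we have $v\le\gamma_0$, so the test has $u\le\gamma_0$ there. Thus $Y(\theta_0)\ge g-\gamma_0\ge\gamma-\gamma_0$, and (∗) applies.

A saddle start is compared with the saddle test only. Take $\theta_0\in(\beta-2\pi,\alpha]$. On $[\theta_0,\alpha]$ we have $-g\le v<\gamma$, so the trajectory reaches $\alpha$ with $u\ge-g$ and $y\le2g$. Again (∗) applies.

*Backward motion.* Suppose the trajectory first turns at $\theta_1$. Then $-\beta<\theta_1\le\beta$. If $\theta_1\le-\alpha$, the mirror of (∗) gives $\theta\ge-\beta$ afterwards. For the saddle test this is the only case, since then $\beta\le-\alpha$.

Otherwise the start is stable, and the trajectory crossed $-\alpha$ with $0<p\le\gamma-\gamma_0\le2g$. If it returns to $-\alpha$, then $|p|\le2g$ by (4). Also $|q|\le2g$ there, so $|y|\le2g$ and the mirror of (∗) applies again.

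Thus $\min\{\theta_0,-\beta\}\le\theta\le\beta$ at all times, and no cycle is slipped.

*Global stability.* Let the saddle test not pass, and suppose that some trajectory with $|\gamma|\le g$ is unbounded. By symmetry it may be taken unbounded above, so eventually $y>0$. By (∗), it crosses each late phase $\alpha+2\pi n$ with $y>2g$, and hence with $u<-g$.

Between two such crossings, first $v\le-g$ and then $v\ge-g$. On the first part $u$ cannot reach $-g$. If it reached $-g$ on the second part, it could not drop below $-g$ again by the next crossing. So $u<-g$ throughout.

Since $bp^2+aq^2\ge y^2$, equation (4) gives $dH/d\theta\le-\varepsilon y$. The increment of $\frac b2p^2$ over each revolution is therefore at most
$$
\varepsilon\int(q-y)\,d\theta=\varepsilon b\int(u-v)\,d\theta\le-2\pi\varepsilon bg.
$$
This cannot happen infinitely often. ∎

## Appendix C: Proof of Theorem 3

Put $A=\sqrt{\pi\varepsilon/2}$, $B=a/A$ and $\varphi=2\theta/\pi$. Then $AB=a<1$. From now on primes denote $d/d\varphi$.

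### A. Integration for the relay characteristic

Let $0<\Gamma<1$ and $f=1-\Gamma$. Consider (3) with $\gamma=\Gamma$, with $v=-1$ for $\varphi<0$ and $v=1$ for $\varphi>0$, and with $u=-\Gamma$ at $\varphi=-2$. The scaled speed $W=y/A$ starts at $W_0=2\Gamma/A+Bf$ and satisfies

$$
WW'=1+\Gamma-AW\quad(\varphi<0),\qquad WW'=-f-AW\quad(\varphi>0).\tag{11}
$$

Since $1+\Gamma-AW_0=bf>0$, it increases to a value $W_1$ at $\varphi=0$. There it drops to $W_2=W_1-2B$. It then vanishes at
$$
\varphi=\Phi(\Gamma):=\int_0^{\max\{W_2,0\}}\frac{W\,dW}{f+AW}.
$$
By scalar comparison, $\Phi$ is continuous and nondecreasing, and strictly increasing where it is positive. If $\Phi\ge2$, integration of (11) gives

$$
W_0^2+8\Gamma\ge4BW_2+4B^2+2A\int_{-2}^2W\,d\varphi,\tag{12}
$$

with equality when $\Phi=2$. Inequality (12) fails for small $\Gamma$, so $\Phi<2$ there. As $\Gamma\to1$, we have $\Phi\to2b/A^2=4K\tau_1/\pi$.

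Hence, for $K\tau_1>\pi/2$, the equation $\Phi=2$ has a unique root $\Gamma^*$. Write $AW_1=1+\Gamma-bw$. Separation of variables in the two equations (11) then gives exactly (6). For $K\tau_1\le\pi/2$ we have $\Phi<2$ throughout, and we put $\Gamma^*=1$.

### B. Passage to the limit

Let $v_k$ be (2) with $k_\pm=k$ and $M=1$, and consider its saddle test with $g=\Gamma$.

If $\Phi(\Gamma)>2$, the relay speed is bounded away from zero on $[-2,2]$. The equations for $p(\theta)$ differ only on intervals of total length $O(1/k)$, where the right-hand sides stay bounded. So the test passes for large $k$.

Conversely, suppose it passes for arbitrarily large $k$. The value of $p$ at $\theta=-1/k$ tends to the relay value at $\theta=0$. On $[-1/k,1/k]$, $p$ increases only where $q>p$, and there $d(p^2)/d\theta\le4\varepsilon$. So the flat top is entered with scaled speed at most $W_2+o(1)$. Its length in $\varphi$ tends to $2$, which gives $\Phi(\Gamma)\ge2$.

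By Lemma 2, $\omega_l^c(v_k)\to K\Gamma^*$. Each unimodal $v$ with $|v|\le1$ lies in $\mathcal V(k,k,1)$ for all large $k$. Theorem 2 now gives $\bar\omega=K\Gamma^*$. ∎

## Appendix D: Proof of Theorem 4

### A. Estimates on the linear segments

For the relay with $\Gamma\le\Gamma^*$ we have

$$
W_1^2-W_0^2\ge4bf-4A(W_1-W_0),\qquad W_0\le W_1\le2B+2\sqrt f+2A.\tag{13}
$$

The first inequality follows from (11) and $W\le W_1$. For the last, at distance $\xi$ before the stopping point, (11) gives $W\ge\sqrt{2f\xi}$ and then $W\le\sqrt{2f\xi}+A\xi$. Take $\xi=\Phi\le2$. For $\Gamma=1$, (13) is understood as a limit.

Now consider a *passing* saddle test for $v_\triangle$ with $g=\gamma$. Put
$$
Z=y/A,\quad z=2\gamma/A,\quad e=1-\gamma,\quad D=A+B,\quad d=B-A,\quad Z_\pm=Z(\pm1).
$$
By (5), $ZZ'=\gamma-v-(A+Bv')Z$, and $Z=z$ at $\varphi=\gamma-2$.

*First falling segment.* Let $\xi=\varphi+2-\gamma\in[0,e]$ and write $Z=z+B\xi+\chi(\xi)$. Then
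$$
Z\chi'=b\xi-A\chi,\qquad Z\chi''=b-D\chi'-\chi'^2,\qquad \chi(0)=\chi'(0)=0.
$$
So $\chi'$ increases and stays below the positive zero of $b-D\chi'-\chi'^2$. Thus $\chi$ is increasing and convex. From now on $\chi$ denotes the end value $\chi(e)$. Integrating the first equation and using $\int\xi\,d\chi\ge e\chi/2$, we get

$$
Z_-=z+Be+\chi,\qquad \chi(2z+Be+\chi)\le be^2.\tag{14}
$$

*Rising segment.* Let $X=\varphi-\gamma$ and $Q=Z^2+DXZ+X^2$. Then $Z''=-Q/Z^3$ and $Q'=-DQ/Z$. Since $Q>0$ at $X=0$, it is positive throughout, and $Z$ is concave. Hence

$$
Z_-^2-Z_+^2+2Az=2DI,\qquad I:=\int_{-1}^1Z\,d\varphi=Z_-+Z_++\Delta,\qquad \Delta\ge0.\tag{15}
$$

*Second falling segment.* The separatrix entering the saddle is $Z=\lambda(v-\gamma)$, where $\lambda>0$ and $\lambda^2+d\lambda=1$. So this segment is passed exactly when

$$
Z_+>e\lambda.\tag{16}
$$

Note that $\lambda\ge1-B/2$. Also $B\lambda<1$, because $1-B\lambda=\lambda(\lambda-A)$ and $AB<1$.

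Substituting $z=Z_--Be-\chi$ in (15) and using (16) gives

$$
Z_->2B,\qquad (Z_--B)^2>N+2A\chi,\qquad N:=e^2\lambda^2+2De\lambda+B^2+2ae.\tag{17}
$$

Next, (14) gives $Z_-^2\le z^2+e^2+Be(z+Z_-)$, and (16) gives $Z_+^2+deZ_+>e^2$. With (15), these yield

$$
z^2+Bz+2Az>B(2I-Z_--Z_+)+A(2I+eZ_+).\tag{18}
$$

### B. The factor 2

Suppose the triangular test passes for some $\gamma<\Gamma^*/2$. Apply (13) with $\Gamma=2\gamma$, and put $r=\sqrt{1-2\gamma}$, $S=z+Be$. Then $W_0=2S-B$.

Define $\nu$ by $S+\nu-B=r+A+B/2$. The second part of (13) gives $2\nu\ge W_1-W_0\ge0$. The first part of (13) and (14) then give
$$
\nu(2S-B+\nu+2A)\ge br^2,\qquad \chi(2S-B+\chi)\le be^2.
$$
If $\nu<\chi$, subtract these and use $e^2-r^2=\gamma^2$ to get
$$
(Z_--B)^2-(S+\nu-B)^2\le\gamma^2+2A\chi.
$$
If $\nu\ge\chi$, this inequality is trivial, since $Z_-=S+\chi>B$. By (17),

$$
J:=N-\gamma^2-(r+A+B/2)^2<0.\tag{19}
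$$

On the other hand, put $\eta=1-r\lambda$. Using $2e=1+r^2$ and $\lambda+d=1/\lambda$, we find
$$
J=\frac D\lambda\eta^2+r^2\lambda^2+ar^2-\Bigl(r-\frac B2\Bigr)^2-d\lambda\gamma^2.
$$
If $r\ge B/2$, then $r-B/2\le r(1-B/2)\le r\lambda$. If $r<B/2$, then $B/2-r\le B\eta/2$. In both cases
$$
J\ge\Bigl(\frac D\lambda-\frac{B^2}4\Bigr)\eta^2-d\lambda\gamma^2.
$$
For $d\le0$ this is nonnegative, since $D/\lambda\ge B^2$. For $d>0$ we have $\lambda<1$ and $\gamma\le1-r\le\eta$. Moreover,
$$
D/\lambda-d\lambda=d^2+2A/\lambda\ge A^2+B^2.
$$
So $J\ge0$ in all cases, contradicting (19). Lemma 2 gives (i).

### C. The factor $\sqrt{8/\pi}$

Let $\kappa=\sqrt{\pi/8}$. If (ii) is false, then by Lemma 2 there is a sequence of parameters with $A\to0$ for which the triangular test passes at $\gamma=\kappa\Gamma^*$. From (13), (14) and (17),
$$
B-1<z-B\gamma\le\kappa(B+2+2A).
$$
Since $\kappa<1$ and $z-B\gamma\ge z/2$, both $B$ and $z$ are bounded. Hence $\Gamma^*\to0$, relation (12) holds with equality, and $W_2=2+O(A)$. Passing to a subsequence, assume that $B$ converges.

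*Case 1: $B\to0$.* By (12), $z\to0$, so $\Gamma^*=o(A)$. By (11), $\int_{-2}^2W\,d\varphi\to16/3$. Multiplying (12) by $\kappa^2$ gives

$$
z^2+2\kappa Bz=\pi B+\tfrac{4\pi}3A+o(A)+O(B^2).\tag{20}
$$

In particular, $z^2=O(D)$ and $B=o(z)$. Integration of the triangular equation gives $Z^2=2-\varphi^2+O(D)$ on $[-1,1]$. Thus $Z_\pm=1+O(D)$ and $I=1+\pi/2+O(D)$, and (18) becomes
$$
z^2+Bz\ge\pi B+(\pi+3)A+o(A)+O(B^2).
$$
Subtracting this from (20), we obtain
$$
(2\kappa-1)Bz+(3-\pi/3)A\le o(A)+O(B^2).
$$
This is impossible, because $2\kappa>1$ and $B=o(z)$.

*Case 2: $B$ has a positive limit.* By (16), (17) and concavity, $Z$ is bounded away from zero on $[-1,1]$. We may therefore pass to the limit $A=\gamma=0$. Equality in (12) gives

$$
z^2+2\kappa Bz=\pi B+\frac{3\pi}8B^2,\qquad z=\kappa B\Bigl(2\sqrt{1+\tfrac2B}-1\Bigr)\ge\kappa B\Bigl(1+\frac4{2B+1}\Bigr).\tag{21}
$$

Put $m=(Z_-+Z_+)/2$. By (15) and (16),
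$$
m\ge\lambda+B+\frac{B\Delta}{2m},\qquad \lambda+B=\frac B2+\sqrt{1+\frac{B^2}4}\ge1.
$$
For $0\le\varphi\le1$, the even part $E$ of $Z$ satisfies
$$
E'=-\frac\varphi2\Bigl(\frac1{Z(\varphi)}+\frac1{Z(-\varphi)}\Bigr)\le-\frac\varphi E,\qquad E(1)=m.
$$
So $E^2\ge m^2+1-\varphi^2$. Since $m\ge1$,
$$
\Delta\ge\frac1m\int_{-1}^1\bigl(\sqrt{2-\varphi^2}-1\bigr)\,d\varphi=\frac{\pi-2}{2m}.
$$

We claim that $m\ge n:=1+2B/3$. For $B\ge3/2$ this follows from $m\ge\lambda+B$. For $B<3/2$ we have $\sqrt{1+B^2/4}\ge1+B^2/9$, so $m<n$ would imply
$$
\frac16>\frac B9+\frac{\pi-2}{4n^2},\qquad\text{that is,}\qquad n^2(2-n)>\frac32(\pi-2).
$$
This is false, since $n^2(2-n)\le32/27$.

Divide (18) by $B$ and subtract $\pi$. With the bounds on $\Delta$ and $m$, this gives
$$
\frac{z^2}B+z-\pi\ge(m-1)\Bigl(2-\frac{\pi-2}m\Bigr)\ge B\Bigl(1.33-\frac{2.29}{2B+3}\Bigr).
$$
By (21), the same quantity equals
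$$
\frac{3\pi}8B-(2\kappa-1)z\le B\Bigl(1.02-\frac{0.63}{2B+1}\Bigr).
$$
Together these require $1.24B^2-0.84B+0.53\le0$. The discriminant is negative, so this is impossible, and (ii) is proved.

### D. Sharpness

Let $B\to0$ and $A=B^2$, so that $KT\to\infty$. By (12) and (13), $2\Gamma^*/A\sim\sqrt{8B}$.

Fix $\zeta>\pi$ and take the triangular test with $z^2=\zeta B$. On the first segment $Z\to\xi$ uniformly, and on the rising segment $Z\to\sqrt{2-\varphi^2}$ uniformly. So the test reaches $\varphi=1$, and integration of $ZZ'$ gives
$$
Z_-^2=1+(\zeta+1)B+o(B),\qquad Z_+^2=Z_-^2-(2+\pi)B+o(B).
$$
Since $e^2\lambda^2=1-B+o(B)$, condition (16) holds for small $B$, and the test passes. Hence
$$
\liminf\frac{\bar\omega}{\omega_l^c(v_\triangle)}\ge\sqrt{8/\zeta}.
$$
Letting $\zeta\downarrow\pi$ proves (iii). ∎
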